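\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cl}{\mathrm{claim}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\title{Computational Limits of Prior-Independent Online Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hartline, Johnsen, and Shah gave a fully polynomial time approximation scheme for prior-independent online algorithm design, provided that the distributions have a small cover and that best responses are bounded and efficient to compute and evaluate. This paper proves three limits on extending their theorem. First, for explicitly given metrical task systems and the class of all i.i.d.\ distributions, approximating the optimal ratio to inverse-polynomial error is PSPACE-complete. This holds even though best responses are efficient and the algorithm has essentially one decision to make. Second, for general task systems with terminal costs and an explicit list of distributions, every constant-factor approximation is PSPACE-hard. Third, for such systems the long-horizon ratio is uncomputable to within any constant factor, even when all assumptions of their theorem hold.
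\end{abstract}

\section{Introduction}

We study the computational cost of designing \emph{prior-independent} online algorithms. The inputs are drawn independently from a distribution that the algorithm does not know, and the benchmark is the best online algorithm that does know it. The prior-independent ratio is the smallest ratio of expected costs that one algorithm can guarantee over a class of distributions.

\citet{HJS} showed that a near-optimal algorithm can be computed in polynomial time when the problem has four properties. The two central ones are that the distributions have a polynomial-size cover (\emph{Small-Cover}) and that the best algorithm against a prior over distributions can be found efficiently (\emph{Efficient Best Response}). They verified the properties for finite-horizon ski rental and raised the question of which prior-independent design problems are tractable.

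One might hope that the properties reflect only the method of proof. When the states of an online problem are listed explicitly, the optimal algorithm for a known distribution is a small dynamic program. The algorithm's moves have no effect on what it observes, so there is no exploration to plan. We show that the hope fails. Neither central property can simply be removed, and even with all four, the guarantee for each horizon does not extend to the limit of long horizons.

\subsection{Results and Technical Contributions}

Throughout, the horizon $T$ and the inverse error $1/\epsilon$ are written in unary.

\paragraph{Without a Small Cover.}
Our main result concerns metrical task systems under the class of all i.i.d.\ distributions. Computing the prior-independent ratio to within $\epsilon$ is PSPACE-complete, already when all distances lie in $[1,2]$ and the requests are disjoint sets to be visited (Theorem~\ref{t:main}). Running an $\epsilon$-optimal algorithm is hard as well. Unless the polynomial hierarchy collapses, such algorithms do not even have polynomial-size circuits.

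On the hard instances, the best response to any explicitly listed prior takes polynomial time, and utilities are bounded and can be estimated by sampling. The algorithm makes essentially one choice, among polynomially many options. The difficulty therefore comes from the worst case over distributions.

The proof encodes a partial transcript of an interactive proof as the support of a distribution. When a sample happens to miss the last symbol of the transcript, it is distributed exactly as a sample for the shorter transcript. This forces the algorithm to answer consistently on neighboring transcripts. A finite automaton then uses later inputs to score the answer and to disregard distributions that encode no transcript. Finally, the automaton is built into a metric space.

\paragraph{Without Efficient Best Responses.}
Suppose instead that the distributions are listed explicitly, so that Small-Cover is automatic. For general task systems, approximating the ratio within any constant factor is PSPACE-hard, even with bounded best response utilities. With $d$ possible inputs and such bounded utilities, the scheme of \citet{HJS} runs in time $n^{O(d)}$ on instances of size $n$. Under the Exponential Time Hypothesis the exponent is optimal up to a constant factor (Theorem~\ref{t:list}).

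\paragraph{With All Four Properties.}
We construct task systems with $100$ inputs and $67$ distributions that satisfy all four properties. For any prescribed large constant $\rho$, it is undecidable whether the ratio equals $\rho$ at every horizon $T\ge2$ or is eventually at most $1+1/\rho$ (Theorem~\ref{t:undec}).

The last two results share one construction, in which log-likelihood ratios act as counters. It uses irreversible moves, terminal costs, and events of exponentially small probability. The main result uses none of these.

\subsection{Related Work}

The framework of \citet{HJS} was applied to forecast aggregation by \citet{Guo}. For metrical task systems with unknown i.i.d.\ requests, \citet{CT} use samples to find, in polynomial time, a policy with nearly optimal long-run average cost. Our main result concerns a finite horizon, where the cost of learning counts. In the worst-case model, \citet{BI} showed that determining the best deterministic ratio of a metrical task system is PSPACE-hard. For known distributions, \citet{PPSW} showed that approximating the online optimum of stochastic matching is PSPACE-hard; that problem has exponentially many states. We know of no earlier computational hardness result for prior-independent online algorithm design.

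Planning under an unknown model is PSPACE-hard for partially observable and multi-environment Markov decision processes \citep{PT,SKD,VJJ}. Hardness results for minimax regret in robust decision processes appear in \citet{Engelen}. In those models the hidden parameter may govern each transition separately, whereas here it governs only one stream of i.i.d.\ inputs. The PSPACE-hardness part of Theorem~\ref{t:list} adapts the hidden-clause reduction of \citet{PT} to this restriction. Such reductions make the best response itself hard, so they do not give Theorem~\ref{t:main}.

Theorem~\ref{t:main} uses the polynomials of \citet{Shamir} and \citet{Shen}. The idea of replacing a long interaction by a short zero-sum game that compares answers on neighboring transcripts is due to \citet{FK}. Our contribution is to realize such a game with i.i.d.\ inputs, an unrestricted adversary, and an explicit metric. \citet{HK} showed that best-response oracles do not suffice to solve exponentially large games efficiently in a black-box model.

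Theorem~\ref{t:undec} reduces from the emptiness problem for probabilistic automata, in the form given by \citet{Rote}. \citet{MHC} used that problem to prove undecidability of planning with a changing hidden state. Our hidden parameter never changes, so the simulation is different. Its use of strict inequalities is in the spirit of \citet{HR}.

Section~\ref{s:model} sets up the model. Section~\ref{s:main} proves the main result and Section~\ref{s:list} the other two. Proofs of the lemmas are in the appendix.

\section{Prior-Independent Algorithm Design}\label{s:model}

A \emph{task system} has a finite set $\mathcal X$ of inputs and a finite set of states, one of them initial. In each of $T$ rounds the algorithm sees an input and then moves. A table specifies, for every state and input, a nonempty set of allowed moves and their nonnegative rational costs. The state reached after round $T$ may carry a nonnegative \emph{terminal cost}. The algorithm knows $T$. A randomized algorithm is a distribution over deterministic ones.

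Let $A(D)$ be the expected cost of algorithm $A$ when the inputs are i.i.d.\ from $D$. The Bayesian optimum $\OPT(D)=\min_A A(D)$ is computable in polynomial time by backward induction, and is positive in all our instances. The adversary's \emph{utility} is $U(A,D)=A(D)/\OPT(D)$.

\begin{definition}
For a class $\mathcal F\subseteq\Delta(\mathcal X)$, the ratio of an algorithm $A$ is $\sup_{D\in\mathcal F}U(A,D)$. The prior-independent ratio $\beta_T$ is its infimum over randomized algorithms. An algorithm is $\epsilon$-optimal if its ratio is at most $\beta_T+\epsilon$.
\end{definition}

A \emph{prior} is a distribution over $\mathcal F$, and a \emph{best response} to it minimizes expected utility. The four properties of \citet{HJS} are these.
\begin{itemize}
\item (Small-Cover) There is a subset of $\mathcal F$ of polynomial size such that each $D\in\mathcal F$ has a representative in it on which every algorithm's utility is the same up to $\epsilon/4$.
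\item (Efficient Best Response) A best response to any prior on the cover can be found in polynomial time.
\item (Efficient Utility Computation) That response's utility on each member of the cover can be computed in polynomial time.
\item (Bounded Best Response Utility) Every best response has polynomially bounded utility on each member of the cover.
\end{itemize}

\begin{fact}[{\citealp[Theorem 4.2]{HJS}}]\label{f:hjs}
Under the four properties, an $\epsilon$-optimal algorithm can be computed in time polynomial in $T$ and $1/\epsilon$.
\end{fact}

For a family of instances, polynomials may also depend on the size of the instance.

In a \emph{metrical service system} \citep{CL}, the states form a metric space and each input is a set of states. The algorithm must move into that set and pays the distance moved. There are no terminal costs. This is a metrical task system whose task costs are $0$ or $\infty$.

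\begin{definition}
A metrical service system is simple if distances between distinct points lie in $[1,2]$, the request sets are pairwise disjoint, and none contains the initial point.
\end{definition}

In a simple system, every algorithm pays between $1$ and $2T$ on every input sequence.

\section{Hardness Without a Small Cover}\label{s:main}

\begin{theorem}\label{t:main}
Consider simple metrical service systems with $\mathcal F=\Delta(\mathcal X)$, with $T$ and $1/\epsilon$ given in unary.
\begin{enumerate}
\item[(a)] Computing $\beta_T$ to within $\epsilon$ is PSPACE-hard, and can be done in polynomial space.
\item[(b)] If a randomized polynomial-time procedure can run an $\epsilon$-optimal algorithm on every instance, then $\mathrm{PSPACE}=\mathrm{BPP}$. If every instance has an $\epsilon$-optimal algorithm computed by polynomial-size randomized circuits, then $\mathrm{PSPACE}=\Sigma_3^p$.
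\item[(c)] These lower bounds hold for instances on which a best response to any explicitly listed prior can be constructed and run in polynomial time. Its utility on any given distribution is at most $2T$ and can be estimated to within $\epsilon$ in randomized polynomial time.
\end{enumerate}
\end{theorem}

We reduce from deciding a quantified Boolean formula $\phi$ with $n$ variables and a CNF matrix. We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of a variable $x$ by new innermost existential variables $y_1,\dots,y_s$, and add the implications $x\Rightarrow y_1\Rightarrow\dots\Rightarrow y_s\Rightarrow x$.

Set $N=n(n+1)$ and $\eta=1/(100N)$. Let $\mathbb F$ be a field of prime order $q\in[30N,60N]$. Let $\mathcal G$ be the set of $q^4$ univariate polynomials over $\mathbb F$ of degree at most three. A \emph{word} is a sequence of at most $N$ elements of $\mathbb F$, and $\emptyset$ is the empty word.

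\subsection{Local Tests for a Quantified Formula}

The first lemma restates the standard interactive proof for PSPACE. A word is a list of the verifier's coins, and $g_u$ is the honest prover's message after coins $u$.

\begin{lemma}[\citealp{Shamir,Shen}]\label{l:shen}
There are values $P(u)\in\mathbb F$ and polynomials $g_u\in\mathcal G$ for all words $u$, and a function $\cl(u,g)\in\mathbb F$, with the following properties.
\begin{enumerate}
\item[(i)] $P(\emptyset)$ is the truth value of $\phi$, and $g_\emptyset(1)$ is its truth value when the first variable is fixed to true.
\item[(ii)] If $|u|<N$, then $\cl(u,g_u)=P(u)$ and $g_u(r)=P(ur)$ for every $r\in\mathbb F$.
\item[(iii)] If $|u|=N$, then $\cl(u,g)=P(u)$ for every $g\in\mathcal G$.
\item[(iv)] $\cl(u,g)$ is computable in space $O(\log N)$ with read-only access to $\phi$, $u$ and $g$.
\end{enumerate}
\end{lemma}

Suppose each word $u$ is assigned a distribution $y_u$ over $\mathcal G$. For $c\in\mathbb F$ define the test values
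\begin{align*}
\tau(ur,c)&=\Pr_{g\sim y_{ur}}[\cl(ur,g)=c]+\Pr_{g\sim y_u}[g(r)\ne c],\\
\tau(\emptyset,c)&=1+\Pr_{g\sim y_\emptyset}[\cl(\emptyset,g)\ne1].
\end{align*}
If $\phi$ is true and each $y_u$ is the point mass at $g_u$, all test values equal $1$. The converse tolerates inverse-polynomial error.

\begin{lemma}\label{l:tests}
If all test values are at most $1+20\eta$, then $\phi$ is true and $y_\emptyset(g_\emptyset)\ge0.7$.
\end{lemma}

\subsection{A Single Decision from I.I.D.\ Samples}

We now express each test value as the expected loss of one decision. The alphabet $\Sigma$ consists of a blank, \emph{letters} $(l,r)$ for $l\in[N]$ and $r\in\mathbb F$, and \emph{secrets} $\langle c,b\rangle$ for $c\in\mathbb F$ and $b\in\{0,1\}$.

For a word $v=r_1\cdots r_j$, let $D_v$ give probability $1/(N+j)$ to each of the letters $(1,r_1),\dots,(j,r_j)$ and probability $N/(N+j)$ to the blank. Set
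\[
K=\lceil 2N\ln(N/\eta)\rceil,\qquad p_j=\Big(1-\frac1{N+j}\Big)^K,\qquad C=2+6(N/\eta)^2 .
\]
For $1\le j\le N$, the number $p_j$ is the probability that $K$ samples miss a given letter of $v$. It satisfies
\begin{equation}\label{e:p}
\tfrac13(\eta/N)^2\le e^{-K/N}\le p_j\le e^{-K/(2N)}\le\eta/N .
\end{equation}
The key observation is that $D_{ur}$, conditioned on avoiding its last letter, is exactly $D_u$.

An \emph{answering rule} is a randomized map from samples in $\Sigma^K$ to answers. An answer is either a polynomial in $\mathcal G$ or a guess $b'\in\{0,1\}$. Let $J$ be the largest index $l$ of a letter in the sample, or $0$ if there is none. A \emph{type} is a triple $\theta=(v,c,b)$ of a word $v=r_1\cdots r_j$, a field element and a bit. Its loss function is
\begin{align*}
\ell_\theta(J,g)&=\one[\cl(v,g)=c]+p_j^{-1}\,\one[J<j]\,\one[g(r_j)\ne c]&&\text{if }j\ge1,\\
\ell_\theta(J,g)&=1+\one[\cl(\emptyset,g)\ne1]&&\text{if }j=0,\\
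\ell_\theta(J,\text{guess }b')&=C\cdot\one[b'\ne b].
\end{align*}
By \eqref{e:p}, a polynomial answer has loss at most $C/2$. The \emph{risk} $R_\theta$ of a rule is its expected loss on $K$ samples from $D_v$. Guesses serve only to give zero loss to a benchmark that knows the type.

\begin{lemma}\label{l:rule}
If $\phi$ is true, some rule has all risks at most $1+2\eta$. Conversely, suppose a rule has all risks at most $1+20\eta$. Then $\phi$ is true, and on the all-blank sample the rule answers $g_\emptyset$ with probability at least $0.7$, where a guess is read as the zero polynomial.
\end{lemma}

\subsection{Allowing All Distributions}

In an online problem, costs depend on the realized inputs and cannot refer to a type. The adversary may also choose a distribution that encodes no type. An automaton that reads further samples resolves both issues. Set
\[
\zeta=\frac{\eta}{2CK},\qquad \xi=\frac{\zeta}{7|\Sigma|},\qquad D_\theta=(1-\zeta)D_v+\zeta\,\delta_{\langle c,b\rangle}.
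\]
The support of $D_\theta$ determines $\theta$, and each of its symbols has probability at least $\zeta$.

The \emph{auditor} reads $K$ symbols, records $J$, and is handed an answer. It then makes \emph{measurements}. A measurement of $\sigma\in\Sigma$ returns the frequency of $\sigma$ among the next $H$ symbols, for a value $H$ fixed below. To \emph{reject} means to output $0$.
\begin{enumerate}
\item Measure every symbol. Reject if a result lies strictly between $\xi$ and $\zeta-\xi$.
\item Call a symbol present if a fresh measurement of it is at least $\zeta/2$. Check that the blank and exactly one secret $\langle c,b\rangle$ are present. Check that, for some $j$, exactly one letter $(l,r_l)$ is present for each $l\le j$ and none for $l>j$. Reject otherwise. Store only $j,c,b$, and let $\theta=(r_1\cdots r_j,c,b)$.
\item Measure every symbol $\sigma$ again. Reject unless each result is within $\xi$ of $D_\theta(\sigma)$.
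\item Output the loss $\ell_\theta$ of the answer.
\end{enumerate}
Whenever steps 3 and 4 need $r_l$, the auditor measures all letters of index $l$ again, and rejects unless exactly one is present. By Lemma~\ref{l:shen}(iv) it needs only $O(\log N)$ bits of memory. Its output is one of $O(N)$ fixed rationals in $[0,C]$.

A run with consistent results makes at most $Z=\mathrm{poly}(N)$ measurements and computation steps, not counting the steps inside a measurement. We enforce this bound by a clock that rejects on expiry, and take $H=\lceil\xi^{-2}\ln(2CZ/\eta)\rceil$.

\begin{lemma}\label{l:audit}
Fix an answering rule, and let $L(D)$ be the auditor's expected output when all symbols are i.i.d.\ from $D$. Then $|L(D_\theta)-R_\theta|\le2\eta$ for every type $\theta$, and $L(D)\le\max_\theta R_\theta+2\eta$ for every $D\in\Delta(\Sigma)$.
\end{lemma}

\subsection{The Metrical Service System}

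It remains to make the algorithm run the auditor on itself. Distances are symmetric, so the algorithm might stall or walk the computation backward. We attach tags to the symbols so that this is possible only when an input repeats within two rounds.

Pad the auditor so that it reads exactly $T=\mathrm{poly}(N)$ symbols, where $T>K$ and $(1-\eta)^{\lfloor T/2\rfloor-1}\le1/C$. Let $W=2CT(T+1)/\eta$. The inputs are $\mathcal X=\Sigma\times[W]$, that is, symbols with tags.
\begin{itemize}
\item The initial point is $(0,s_0,*,*)$, where $s_0$ is the auditor's initial configuration. For $t\in[T]$, layer $t$ has a point $(t,s,x',x)$ for each configuration $s$ that is reachable after $t$ symbols and all inputs $x',x$. In layer $1$ we put $x'=*$.
\item A \emph{link} joins $(t-1,s,x'',x')$ to $(t,s',x',x)$ if the auditor can pass from $s$ to $s'$ on the symbol of $x$. For $t=K$ there is one such $s'$ per answer. For other $t$ there is exactly one.
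\item A link into layer $T$ has length $1+\out/C$, where $\out$ is the auditor's output in $s'$. Other links have length $1$. All other pairs of distinct points are at distance $2$.
\item Input $x$ requests the set of points whose last coordinate is $x$.
\end{itemize}
All nonzero distances lie in $[1,2]$, so the triangle inequality holds. The system is simple and can be written down in polynomial time.

For inputs $X_1,\dots,X_T$, let $\nu$ be one plus the number of $t\ge2$ with $X_t\ne X_{t-1}$. Let $\mathcal E$ be the event that no input equals either of the two before it. In the next lemma an answering rule may also look at the first $K$ tags.

\begin{lemma}\label{l:normal}
For every answering rule there is an algorithm whose cost on every input sequence is
\begin{equation}\label{e:cost}
\nu+\one[\mathcal E]\cdot\out/C .
\end{equation}
Conversely, every algorithm induces an answering rule, obtained by running it for $K$ rounds, for which its cost is at least \eqref{e:cost}.
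\end{lemma}

Set $\beta^*=1+(1+6\eta)/(CT)$ and $\epsilon^*=\eta/(CT)$.

\begin{lemma}\label{l:gap}
If $\phi$ is true, then $\beta_T\le\beta^*$. If an algorithm has ratio at most $\beta^*+\epsilon^*$, then its induced rule, supplied with independent uniform tags, has all risks at most $1+13\eta$.
\end{lemma}

The matching upper bound runs multiplicative weights on an exponentially large cover without storing the weights.

\begin{lemma}\label{l:pspace}
For a simple metrical service system, $\beta_T$ can be computed to within $\epsilon$ in polynomial space.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) If $\phi$ is true, then $\beta_T\le\beta^*$. If $\phi$ is false, Lemmas~\ref{l:rule} and~\ref{l:gap} give $\beta_T\ge\beta^*+\epsilon^*$. An estimate within $\epsilon^*/3$ therefore decides $\phi$, and $1/\epsilon^*$ is polynomial. Lemma~\ref{l:pspace} gives the upper bound.

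(b) To decide a formula $\psi$, apply the construction to $\phi=\exists x\,(x\Rightarrow\psi)$, put in the normal form above with $x$ as first variable. This formula is true. Run an $\epsilon^*$-optimal algorithm for $K$ rounds on blanks with uniform tags, and read off its answer $g$. With probability at least $0.7$ we get $g=g_\emptyset$, and then $g(1)$ is the truth value of $\psi$.

Now suppose small circuits always exist. If $\phi$ is true, some polynomial-size randomized circuit is an answering rule with all risks at most $1+13\eta$. If $\phi$ is false, every rule has a risk above $1+20\eta$. Given a circuit and a type, sampling distinguishes these two risk levels in randomized polynomial time. Such a test can be expressed by a $\Pi_2^p$ predicate \citep{Lautemann}. Quantifying existentially over circuits and universally over types decides $\phi$ in $\Sigma_3^p$.

(c) By Lemma~\ref{l:normal}, a best response to weights $w_i$ on distributions $D_i$ is given by a rule that minimizes $\sum_i w_i\,\E_{D_i}[\one[\mathcal E]\out]/\OPT(D_i)$. On seeing the first $K$ inputs $h$, it suffices to choose the answer $a$ that minimizes
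\[
\sum_i\frac{w_i\Pr_{D_i}[h]}{\OPT(D_i)}\;\E_{D_i}\big[\one[\mathcal E]\out\mid h,a\big].
\]
There are $q^4+2$ answers, and each conditional expectation is a dynamic program over the layers. Costs lie in $[1,2T]$, so utilities are at most $2T$ and can be estimated by simulation.
\end{proof}

\section{Hardness With a Small Cover}\label{s:list}

In this section $\mathcal F$ is an explicit list of rational distributions, so it is its own cover. The likelihood of a history depends only on how often each input has occurred. With $d$ inputs, backward induction over pairs of a state and a count vector finds a best response, and computes its utilities, in time $(T+1)^d$ times a polynomial. Thus the first three properties hold whenever $d$ is bounded.

Fix an integer $\rho\ge6$.

\begin{theorem}\label{t:list}
Consider task systems with terminal costs and an explicit list of distributions that satisfy Small-Cover and Bounded Best Response Utility.
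\begin{enumerate}
\item[(a)] It is PSPACE-hard to distinguish $\beta_T\le1+1/\rho$ from $\beta_T=\rho$. If algorithms of ratio at most $(\rho/6)\beta_T$ can be run in randomized polynomial time, then $\mathrm{PSPACE}=\mathrm{BPP}$.
\item[(b)] Under the Exponential Time Hypothesis, the two cases cannot be distinguished in time $f(d)\,n^{o(d)}$ for any computable $f$. Here $d$ is the number of inputs and $n$ is the size of the instance.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:undec}
There is a computable family of task systems with terminal costs, each with $100$ inputs and a list of $67$ distributions, such that the following hold. The systems and lists do not depend on $T$ and satisfy all four properties. For each member, either $\beta_T=\rho$ for all $T\ge2$, or $\beta_T\le1+1/\rho$ for all sufficiently large $T$. It is undecidable which case holds.
\end{theorem}

Since $\rho$ is arbitrary, no algorithm approximates $\limsup_T\beta_T$ within any constant factor.

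\subsection{Likelihoods as Counters}

A \emph{counter program} has counters $z\in\mathbb Z^k$, initially zero, and vectors $a_1,\dots,a_m\in\mathbb Z^k$ with $a_1=0$ and $m\ge2$. It is a finite directed graph with an entry and an exit. Every vertex other than the exit has a successor and is of one of four kinds.
\begin{itemize}
\item A \emph{choice} does nothing.
\item An \emph{update} adds $1$ or $-1$ to a specified counter.
\item A \emph{test} of index $i$ records the score $\langle a_i,z\rangle$.
\item A \emph{fork} has two successors, between which nature chooses.
\end{itemize}
A \emph{strategy} chooses the successor at every vertex other than a fork, as a function of the path so far. The paths consistent with it form its \emph{tree}. The \emph{penalty} of a finite tree is the sum of $2^{\text{score}}$ over its test nodes. The program is \emph{losing} if the tree of every strategy is infinite or contains a nonnegative score.

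Set $\gamma=1/(2\rho)$ and $\Lambda=m\rho^2$. We turn a program into a task system with the $2k+m+3$ inputs
\[
{+j},\ {-j}\ \ (j\in[k]),\qquad \#_i\ \ (i\in[m]),\qquad \circ,\ \bullet,\ \bot .
\]
Let $1/\kappa=3+\max_i\sum_j(2^{a_{ij}}+2^{-a_{ij}})$. The distribution $D_i$ has
\[
D_i(\pm j)=\kappa\,2^{\pm a_{ij}},\qquad D_i(\circ)=D_i(\bullet)=D_i(\#_i)=\kappa,
\]
and puts its remaining mass on $\bot$. Suppose a sequence of length $T$ avoids $\bot$ and every $\#_{i'}$ with $i'\ne i$. Then its probability under $D_i$ is
\begin{equation}\label{e:lik}
\kappa^T\,2^{\langle a_i,z\rangle},
\end{equation}
where $z_j$ is the number of occurrences of $+j$ minus the number of $-j$.

The states are an initial state, the \emph{options} $\mathsf{play},\mathsf{safe},\mathsf{bet}_1,\dots,\mathsf{bet}_m$, the program's vertices, and $\mathsf{owe}(b)$ for $b\in\{1,1+\gamma,\rho,\Lambda\}$. The allowed moves are free, and are as follows.
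\begin{itemize}
\item From the initial state, on $\circ$, move to any option.
\item On $\#_i$, move from $\mathsf{play}$ to $\mathsf{owe}(1+\gamma)$, from $\mathsf{safe}$ to $\mathsf{owe}(\rho)$, from $\mathsf{bet}_i$ to $\mathsf{owe}(\Lambda)$, and from any other bet to $\mathsf{owe}(1)$.
\item From $\mathsf{play}$, on $\circ$, move to the entry.
\item From a choice or a test, on $\circ$, move to any successor. From an update, on the matching input $\pm j$, move to any successor. From a fork, move to the first successor on $\circ$ and to the second on $\bullet$.
\item From a test of index $i$, on $\#_i$, move to $\mathsf{owe}(\Lambda)$.
\item At $\mathsf{owe}(b)$, on $\circ$, stay.
\item In every other case, move to the exit.
\end{itemize}
The terminal cost is $b$ at $\mathsf{owe}(b)$, is $\Lambda$ at program vertices other than the exit, and is $0$ elsewhere. An unexpected input ends the game at no cost. So although the algorithm cannot influence the inputs, it selects which input sequences matter.

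\begin{lemma}\label{l:counter}
Let $T\ge2$. For an algorithm, let $s$ be the probability that it chooses $\mathsf{safe}$ when the first input is $\circ$.
\begin{enumerate}
\item[(i)] Its ratio is at least $s\rho$. If the program is losing, its ratio is at least $s\rho+(1-s)\rho^2$, and $\beta_T=\rho$.
\item[(ii)] If some strategy has a tree of height at most $T-2$ and penalty at most $\gamma/\Lambda$, then $\beta_T\le1+1/\rho$.
\item[(iii)] Every best response to every prior has all utilities at most $2m\rho^4$.
\end{enumerate}
\end{lemma}

\subsection{Many Inputs}

\begin{proof}[Proof of Theorem~\ref{t:list}]
Both programs below are acyclic, and we take $T$ to be their number of vertices plus two. Bounded Best Response Utility follows from Lemma~\ref{l:counter}(iii).

(a) Take a quantified CNF formula with $h$ variables and $m-1$ clauses. Use one counter per literal. The test vector of a clause is $-1$ on its literals and $0$ elsewhere. Let $B=h+\lceil\log_2(m\Lambda/\gamma)\rceil$.

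The program visits the variables in order, with a fork for a universal variable and a choice for an existential one. It adds $B$ to the counter of the selected literal. It then tests every clause and exits. If the formula is false, every strategy reaches a clause of score $0$, so the program is losing. If it is true, a winning strategy has at most $m2^h$ test nodes, each of score at most $-B$. Its penalty is at most $\gamma/\Lambda$. Lemma~\ref{l:counter} gives the gap.

By Lemma~\ref{l:counter}(i), an algorithm of ratio at most $(\rho/6)\beta_T$ has $s\le1/3$ when the formula is true and $s\ge5/6$ when it is false. Its first move thus decides the formula with bounded error.

(b) Under the hypothesis, cliques of size $h$ in a graph on $[p]$ cannot be detected in time $f(h)\,p^{o(h)}$ \citep{CHKX}. Use counters $z_0,z_1,\dots,z_h,y$ and the $2h$ tests with scores $\pm(z_i-y)-z_0$. Then $m=2h+1$ and $d=4h+8$. Let $B=\lceil\log_2(2h^2\Lambda/\gamma)\rceil$.

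The program sets $z_0=B$. For each $i\in[h]$ it chooses a vertex $v_i$ and sets $z_i=Bv_i$. For each $i<j$ it then chooses an ordered pair $(v,w)$ of adjacent vertices. On the branch for that pair it sets $y=Bv$ and runs both tests for $i$, sets $y=Bw$ and runs both tests for $j$, and resets $y$ to zero.

The two tests for $i$ score $-B$ if $v=v_i$, and otherwise one of them is nonnegative. The same holds for $j$ and $w$. Hence the program is losing if there is no clique. If there is one, some strategy has penalty at most $2h^22^{-B}\le\gamma/\Lambda$. The instance has size polynomial in $p$ and $h$.
\end{proof}

\subsection{Long Horizons}

An exact simulation of a counter machine would not work here. Its zero tests would have scores near $0$, and their penalties would accumulate over a long run. We instead use only homogeneous strict inequalities, whose margins can all be enlarged by scaling.

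\begin{fact}[{\citealp[Theorem 1(a)]{Rote}}]\label{f:pfa}
Given rational stochastic $7\times7$ matrices $M_1,\dots,M_4$ and a rational probability row vector $\pi$, it is undecidable whether some product $M$ of these matrices satisfies $(\pi M)_1>1/7$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{t:undec}]
Use $k=15$ counters: a scale $z_0$ and two banks of seven. To \emph{set} some counters means to pass through a choice vertex with loops that increment or decrement any of them. To \emph{test} a homogeneous strict inequality, write it as $\langle a,z\rangle<0$ with $a$ integral and use a test with vector $a$. Vector inequalities are tested coordinate by coordinate. The program is as follows.
\begin{enumerate}
\item Set $z_0$ and the first bank $y$. Test $z_0>0$ and $y<z_0\pi$.
\item Repeat any number of times: choose $\sigma\in[4]$, set the other bank $y'$, test $y'<yM_\sigma$, and exchange the roles of the banks.
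\item Test $y_1>z_0/7$ for the current bank $y$, and exit.
\end{enumerate}
The graph remembers which bank is current. There are $1+7+2\cdot4\cdot7+2=66$ test vectors. With $a_1=0$ this gives $m=67$ distributions and $2k+m+3=100$ inputs. The first three properties hold because the number of inputs is bounded, and the fourth by Lemma~\ref{l:counter}(iii).

Suppose a path exits with all scores negative. The matrices are nonnegative, so by induction the current bank satisfies $y\le z_0\pi M$, where $M$ is the product of the matrices chosen so far. The last test then gives $(\pi M)_1>1/7$. So if no such product exists, the program is losing and $\beta_T=\rho$ for all $T\ge2$.

Conversely, suppose $M_{\sigma_1}\cdots M_{\sigma_h}$ is such a product. Consider the rational values
\[
z_0=1,\qquad y^{(t)}=\pi M_{\sigma_1}\cdots M_{\sigma_t}-8^t\delta\,(1,\dots,1)\qquad(0\le t\le h).
\]
Column sums are at most $7$, so for small rational $\delta>0$ these values satisfy every tested inequality strictly. Multiply them by a common denominator and then by a large integer $B$. This gives a path to the exit on which every score is at most $-B$. The number of tests on it does not depend on $B$, so its penalty is at most $\gamma/\Lambda$ for large $B$. By Lemma~\ref{l:counter}(ii), $\beta_T\le1+1/\rho$ for all sufficiently large $T$. Fact~\ref{f:pfa} completes the proof.
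\end{proof}

\section{Conclusion}

An explicit state space and efficient Bayesian optimization do not make prior-independent design tractable. Without a small cover, inverse-polynomial approximation is PSPACE-complete already for simple metrical service systems. With a small cover, general task systems remain hard unless best responses are efficient, and their long-horizon ratio is uncomputable even then.

The gap in Theorem~\ref{t:main} is inverse polynomial, so it leaves open an approximation scheme for metrical task systems at each constant $\epsilon$. Our reductions also do not address ski rental with many possible daily prices, the most direct generalization of the problem that \citet{HJS} solved.

\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(2012)]{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8, 2012.
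\bibitem[Burley and Irani(1997)]{BI} W.~Burley and S.~Irani. On algorithm design for metrical task systems. \emph{Algorithmica} 18, 1997.
\bibitem[Chen et~al.(2006)]{CHKX} J.~Chen, X.~Huang, I.~Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{JCSS} 72, 2006.
\bibitem[Chrobak and Larmore(1992)]{CL} M.~Chrobak and L.~Larmore. The server problem and on-line games. In \emph{On-line Algorithms}, DIMACS Series, 1992.
\bibitem[Coester and Tudose(2026)]{CT} C.~Coester and A.~Tudose. Markov metrical task systems. arXiv:2611.37867, 2026.
\bibitem[Engelen et~al.(2026)]{Engelen} K.~Engelen, S.~Junges, G.~P\'erez, and M.~Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.
\bibitem[Feige and Kilian(1997)]{FK} U.~Feige and J.~Kilian. Making games short. \emph{STOC}, 1997.
\bibitem[Freund and Schapire(1999)]{FS} Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior} 29, 1999.
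\bibitem[Guo et~al.(2024)]{Guo} Y.~Guo, J.~Hartline, Z.~Huang, Y.~Kong, A.~Shah, and F.-Y.~Yu. Algorithmic robust forecast aggregation. arXiv:2401.17743, 2024.
\bibitem[Hartline et~al.(2024)]{HJS} J.~Hartline, A.~Johnsen, and A.~Shah. Subgame optimal and prior-independent online algorithms. arXiv:2403.10451, 2024.
\bibitem[Hazan and Koren(2016)]{HK} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem[Henzinger and Raskin(2000)]{HR} T.~Henzinger and J.-F.~Raskin. Robust undecidability of timed and hybrid systems. \emph{HSCC}, 2000.
\bibitem[Lautemann(1983)]{Lautemann} C.~Lautemann. BPP and the polynomial hierarchy. \emph{Information Processing Letters} 17, 1983.
\bibitem[Madani et~al.(2003)]{MHC} O.~Madani, S.~Hanks, and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence} 147, 2003.
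\bibitem[Papadimitriou et~al.(2021)]{PPSW} C.~Papadimitriou, T.~Pollner, A.~Saberi, and D.~Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. \emph{EC}, 2021.
\bibitem[Papadimitriou and Tsitsiklis(1987)]{PT} C.~Papadimitriou and J.~Tsitsiklis. The complexity of Markov decision processes. \emph{Mathematics of Operations Research} 12, 1987.
\bibitem[Rote(2024)]{Rote} G.~Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198, 2024.
\bibitem[Shamir(1992)]{Shamir} A.~Shamir. IP = PSPACE. \emph{Journal of the ACM} 39, 1992.
\bibitem[Shen(1992)]{Shen} A.~Shen. IP = PSPACE: simplified proof. \emph{Journal of the ACM} 39, 1992.
\bibitem[Steimle et~al.(2021)]{SKD} L.~Steimle, D.~Kaufman, and B.~Denton. Multi-model Markov decision processes. \emph{IISE Transactions} 53, 2021.
\bibitem[van der Vegt et~al.(2023)]{VJJ} M.~van der Vegt, N.~Jansen, and S.~Junges. Robust almost-sure reachability in multi-environment MDPs. arXiv:2301.11296, 2023.
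\end{thebibliography}

\appendix
\section{Proofs for Section 3}

\begin{proof}[Proof of Lemma~\ref{l:shen}]
We recall Shen's construction in order to check the degree and space bounds. Read a negated variable as $1-x_i$, and let
\[
f_N=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\lambda\text{ of the clause}}(1-\lambda)\Big).
\]
This polynomial has degree at most three in each variable. Write $f^0,f^1$ for the restrictions of $f$ to $x_i=0,1$, and define the operators
\[
\forall_if=f^0f^1,\qquad \exists_if=1-(1-f^0)(1-f^1),\qquad \mathsf L_if=(1-x_i)f^0+x_if^1 .
\]
List the quantifiers of $\phi$ from the outermost inward, following each by $\mathsf L_1,\dots,\mathsf L_n$. Call the list $O_1,\dots,O_N$ and put $f_{j-1}=O_jf_j$. Each quantifier is applied to a multilinear polynomial, so every $f_j$ has degree at most three in each variable.

For $u=r_1\cdots r_j$, define $x(u)\in\mathbb F^n$ by starting from zero and, for $l=1,\dots,j$, overwriting the variable of $O_l$ with $r_l$. Put $P(u)=f_j(x(u))$. For $j<N$, let $g_u(r)=P(ur)$, which is a polynomial of degree at most three. Let $\cl(u,g)$ be the formula defining $O_{j+1}$, with $g(0),g(1)$ in place of $f^0,f^1$ and with $x_i(u)$ in place of $x_i$. For $j=N$, let $g_u=0$ and $\cl(u,g)=P(u)$.

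Properties (ii) and (iii) hold by definition. On Boolean points the operators $\mathsf L_i$ change nothing and the others quantify, which gives (i). A coordinate of $x(u)$ is found by scanning $u$. Evaluating $f_N$ needs a constant number of field elements and indices. This gives (iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tests}]
Let $t(u)=\Pr_{g\sim y_u}[\cl(u,g)=P(u)]$. Then $t(u)=1$ if $|u|=N$, and $t(u)\ge y_u(g_u)$ always. For $|u|<N$, the test at $ur$ with $c=P(ur)=g_u(r)$ gives
\[
t(ur)\le\Pr_{g\sim y_u}[g(r)=g_u(r)]+20\eta .
\]
Distinct members of $\mathcal G$ agree on at most three points. Averaging over $r\in\mathbb F$ therefore gives
\[
y_u(g_u)\ge\E_r[t(ur)]-3/q-20\eta .
\]
By downward induction on $|u|$, we get $y_\emptyset(g_\emptyset)\ge1-N(3/q+20\eta)\ge0.7$. If $\phi$ were false, then $\cl(\emptyset,g_\emptyset)=0$ and $\tau(\emptyset,c)\ge1.7>1+20\eta$.
\end{proof}

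\begin{proof}[Proof of Lemma~\ref{l:rule}]
First take a rule that never guesses, and let $y_u$ be the distribution of its answer on $K$ samples from $D_u$. Under $D_{ur}$ with $j=|ur|$, the event $J<j$ says that the last letter is missing. It has probability $p_j$, and conditioned on it the sample is i.i.d.\ from $D_u$. Hence $R_{(v,c,b)}=\tau(v,c)$ for nonempty $v$. The same identity holds for $v=\emptyset$ by definition.

Suppose $\phi$ is true. Answer $g_u$ if the letters in the sample are exactly those of a word $u$, and answer the zero polynomial otherwise. By \eqref{e:p} and a union bound, $y_u(g_u)\ge1-\eta$ for every $u$. So $\tau(\emptyset,c)\le1+\eta$, and
\[
\tau(ur,c)\le\one[P(ur)=c]+\one[g_u(r)\ne c]+2\eta=1+2\eta .
\]

For the converse, replace every guess by the zero polynomial. The sample distribution does not depend on $b$. Averaged over $b$, a guess has loss $C/2$, which is at least the loss of any polynomial. So the modified rule has
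\[
\tau(v,c)\le\tfrac12\big(R_{(v,c,0)}+R_{(v,c,1)}\big)\le1+20\eta .
\]
Apply Lemma~\ref{l:tests}, noting that $D_\emptyset$ is the point mass at the blank.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:audit}]
Call a run \emph{accurate} if every measurement is within $\xi$ of the true probability. Each measurement uses fresh symbols. By Hoeffding's inequality, conditioned on any first $K$ symbols and any answer, the run is inaccurate with probability at most $2Ze^{-2H\xi^2}\le\eta/C$. Outputs lie in $[0,C]$, so inaccurate runs affect the expectation by at most $\eta$.

Consider an accurate run that passes step 1. Every $D(\sigma)$ is then at most $2\xi$ or at least $\zeta-2\xi$. Since $3\xi<\zeta/2$, every later measurement finds $\sigma$ present exactly when $D(\sigma)\ge\zeta/2$. So if the run passes step 2, the type $\theta$ that it finds depends only on $D$, and all later readings of its word are correct. If the run also passes step 3, then $\|D-D_\theta\|_\infty\le2\xi$ and the output is $\ell_\theta$. When $D=D_\theta$, every accurate run passes all three steps and finds $\theta$.

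If no accurate run passes all three steps, then $L(D)\le\eta$. Otherwise $D$ has a type $\theta=(v,c,b)$ as above, and every accurate run outputs $0$ or $\ell_\theta$. The total variation distance between $D$ and $D_v$ is at most $|\Sigma|\xi+\zeta\le2\zeta$. Drawing the first $K$ symbols from $D$ instead of $D_v$ therefore changes the expectation of $\ell_\theta$ by at most $2\zeta KC=\eta$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:normal}]
Given a rule, the algorithm stays where it is whenever $X_t=X_{t-1}$. If the first violation of $\mathcal E$ has the form $X_t=X_{t-2}\ne X_{t-1}$, then in that round it returns to its previous point, which lies in the requested set. In every other round it follows a link to the next layer. On entering layer $K$ it uses the rule's answer, or any answer if $\mathcal E$ has already been violated. It makes exactly $\nu$ moves, all along links, and it enters layer $T$ exactly when $\mathcal E$ holds. Its cost is \eqref{e:cost}.

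Conversely, take any algorithm. If its first $K$ moves all follow links upward, let the rule return the answer of the $K$th link. Otherwise let it return the zero polynomial. The request sets are disjoint and avoid the initial point, so the algorithm always pays at least $\nu$.

On $\mathcal E$ we have $\nu=T$. If all moves follow links upward, the cost is exactly \eqref{e:cost}. Otherwise let $t$ be the first round in which the move does not. It starts from a point $(t-1,s,X_{t-2},X_{t-1})$, where $X_0=X_{-1}=*$. Downward links from there lead to points with last coordinate $X_{t-2}\ne X_t$. So the move follows no link and costs $2$. The total cost is then at least $T+1$, which is at least \eqref{e:cost}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gap}]
Suppose $\phi$ is true. Use the rule of Lemma~\ref{l:rule}, which ignores tags, and let $A$ be the algorithm of Lemma~\ref{l:normal}. Take any $D\in\Delta(\mathcal X)$. The symbols are i.i.d., so $\E[\out]\le1+4\eta$ by Lemma~\ref{l:audit}. Let $\chi=\sum_xD(x)^2$. Then
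\[
\OPT(D)\ge\E[\nu]=1+(T-1)(1-\chi)\ge T(1-\chi),\qquad U(A,D)\le1+\frac{\E[\one[\mathcal E]\out]}{C\,\E[\nu]} .
\]
If $\chi\le\eta$, the last fraction is at most
\[
\frac{1+4\eta}{CT(1-\eta)}\le\frac{1+6\eta}{CT}.
\]
If $\eta<\chi<1$, considering disjoint pairs of consecutive rounds gives $\Pr[\mathcal E]\le(1-\chi)^{\lfloor T/2\rfloor}$. The fraction is then at most $(1-\chi)^{\lfloor T/2\rfloor-1}/T\le1/(CT)$. If $\chi=1$, it is zero. Hence $\beta_T\le\beta^*$.

Now let $A$ have ratio at most $\beta^*+\epsilon^*$. Fix a type $\theta=(v,c,b)$, and let $D$ be $D_\theta$ with an independent uniform tag. The tags act as internal randomness of the induced rule. The rule that always guesses $b$ has $R_\theta=0$, so Lemmas~\ref{l:audit} and~\ref{l:normal} give $\OPT(D)\le T+2\eta/C$.

Let $L$ be the auditor's expected output under the rule induced by $A$. The event $\mathcal E$ fails with probability at most $2T/W$, so
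\[
A(D)\ge\E\big[\one[\mathcal E](T+\out/C)\big]\ge T+\frac LC-\frac{2T(T+1)}W=T+\frac{L-\eta}C .
\]
Therefore
\[
T+\frac{L-\eta}C\le\Big(1+\frac{1+7\eta}{CT}\Big)\Big(T+\frac{2\eta}C\Big).
\]
This gives $L\le1+10\eta+2\eta(1+7\eta)/(CT)\le1+11\eta$. By Lemma~\ref{l:audit}, $R_\theta\le1+13\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pspace}]
Costs lie in $[1,2T]$. If two distributions are at total variation distance $\alpha$, then every algorithm's expected costs on them differ by at most $2T^2\alpha$, and so do their Bayesian optima. Utilities differ by at most $6T^3\alpha$.

Restrict the adversary to distributions whose probabilities are multiples of $1/G$. Round $1/\OPT(D)$ down to a multiple $\omega(D)$ of $1/G$, and use the payoffs $\tilde U(A,D)=\omega(D)A(D)$. For a polynomially large integer $G$, this changes the value by at most $\epsilon/2$. The resulting zero-sum game has payoffs in $[0,2T]$ and $F\le(G+1)^{|\mathcal X|}$ adversary strategies.

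Define $w_j(D)=\prod_{i<j}(1+\lambda\tilde U(A_i,D))$, where $A_j$ is the deterministic best response to the weights $w_j$, with ties broken in a fixed order. We use the standard guarantee for multiplicative weights \citep{FS,AHK}. For a suitable inverse-polynomial $\lambda$ and $I=\mathrm{poly}(T,\log F,1/\epsilon)$, the number $\max_D\frac1I\sum_{j\le I}\tilde U(A_j,D)$ is within $\epsilon/2$ of the value of the game.

We compute this number recursively.
\begin{itemize}
\item A weight $w_j(D)$ is obtained from the payoffs $\tilde U(A_i,D)$ for $i<j$.
\item A payoff $\tilde U(A_j,D)$ is obtained by enumerating input sequences and computing the moves of $A_j$.
\item A move of $A_j$ is obtained by depth-first backward induction on the tree of histories. The cost paid at input history $h$ has weight $\sum_Dw_j(D)\,\omega(D)\Pr_D[h]$.
\end{itemize}
Apart from its recursive calls, each step uses polynomial space. The recursion has depth $O(I)$. The terms of each sum share a denominator of polynomial length, so exact arithmetic also takes polynomial space.
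\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Lemma~\ref{l:counter}]
Under $D_i$, the sequence $\circ\,\#_i\,\circ\cdots\circ$ has probability $\kappa^T$, and every algorithm pays at least $1$ on it. An algorithm that chooses $\mathsf{safe}$ or a bet pays nothing on any other sequence of positive probability. Choosing $\mathsf{bet}_{i'}$ with $i'\ne i$ shows that $\OPT(D_i)=\kappa^T$. It follows that $\mathsf{safe}$ has utility $\rho$ on every distribution, and that $\mathsf{bet}_i$ has utility $\Lambda$ on $D_i$ and $1$ on the others.

A deterministic algorithm that chooses $\mathsf{play}$ follows a strategy down to depth $T-2$, because a path in the program determines the inputs that produce it. Conversely, every strategy can be followed by an algorithm. Such an algorithm pays on three kinds of sequence: the one above, those that leave the program on $\#_i$ at a test and then consist of $\circ$, and those that end at a program vertex other than the exit. By \eqref{e:lik}, its utility on $D_i$ is
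\begin{equation}\label{e:play}
1+\gamma+\Lambda\sum_{\substack{\text{test nodes of index }i\\ \text{at depth}\le T-3}}2^{\langle a_i,z\rangle}
+\Lambda\sum_{\substack{\text{non-exit nodes}\\ \text{at depth }T-2}}2^{\langle a_i,z\rangle},
\end{equation}
where $z$ is the counter vector on arrival at the node.

(i) The bound $s\rho$ is immediate. Suppose the program is losing, and consider a deterministic algorithm that chooses $\mathsf{play}$. If its tree has a non-exit node at depth $T-2$, then \eqref{e:play} is at least $\Lambda$ for $i=1$, since $a_1=0$. Otherwise the tree is finite and all its tests have depth at most $T-3$. One of them has a nonnegative score, so \eqref{e:play} is at least $\Lambda$ for its index.

Thus every deterministic algorithm that does not choose $\mathsf{safe}$ has utility at least $\Lambda$ on some distribution. Its average utility over the list is at least $\Lambda/m=\rho^2$. A randomized algorithm therefore has average utility at least $s\rho+(1-s)\rho^2\ge\rho$, and $\mathsf{safe}$ attains ratio $\rho$.

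(ii) For the given strategy, the second sum in \eqref{e:play} is empty and the first is at most $\gamma/\Lambda$. Every utility is at most $1+2\gamma=1+1/\rho$.

(iii) Let $w$ be the prior. If $w_i<\gamma/\Lambda$ for some $i$, then $\mathsf{bet}_i$ has expected utility below $1+\gamma$. No best response then chooses $\mathsf{play}$, so its utilities are at most $\Lambda$. Otherwise all weights are at least $\gamma/\Lambda$. A best response has expected utility at most $\rho$, so each of its utilities is at most $\rho\Lambda/\gamma=2m\rho^4$.
\end{proof}

\end{document}
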